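# UNIFORM STRONG LIMITS OF RANDOM MATRIX SPECTRA FOR INDEPENDENT ELEMENTS WITHOUT MOMENT CONDITIONS

Claude

*Autonomous unpublished manuscript*

This paper approximates the empirical measure of the singular values of a rectangular matrix of independent elements by a nonrandom measure built from infinitely divisible laws. No moments are assumed, no bound is placed on the size of rows or columns, and the spectra need not be tight. The error is measured by a distance of Lévy type on the logarithmic scale. The first section treats elements which are individually small in probability and nearly centered after truncation. Above a small threshold, the error depends only on how well these two conditions hold. If each element vanishes with probability near one, the threshold disappears and the rank is close to the term rank. The second section treats elements identically distributed within each row, with no further hypothesis on their laws. There the error tends to zero as the number of columns grows, uniformly in the row laws, the number of rows and the scale. Wachter's almost-sure limit theorem is recovered as a special case of the results. No rates are claimed.

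*AMS subject classifications.* Primary 60B20, 60F15; Secondary 60E07, 15B52.

*Key words and phrases.* Random matrix spectra, singular values, uniform limit theorems, accompanying laws, matchings, rank.

**0. Introduction and notation.** Wachter (1978) proved almost-sure convergence of the normalized singular value distribution of a rectangular matrix of independent elements. He assumed bounded central moments of order $2+\delta$, means and variances constant along rows, and a limiting distribution for the row variances. His Theorem 2.1 evaluates the limit, which is of the type found by Marčenko and Pastur (1967). His Theorem 1.1 gives a criterion for convergence when variances are unequal, and his Theorem 2.4 makes the approximation uniform over bounded sequences of row variances.

These hypotheses have since been relaxed in several directions. Yin (1986) and Silverstein and Bai (1995) need only two moments for rescaled identically distributed elements. Variance profiles are treated by Hachem, Loubaton and Najim (2006) and by Alt, Erdős and Krüger (2017). Girko (2001) develops canonical equations under Lindeberg conditions and for infinitesimal elements. Stable tails are covered by Belinschi, Dembo and Guionnet (2009) and Bordenave, Caputo and Chafaï (2011). Sparse and heavy-tailed arrays are brought into common frameworks by Benaych-Georges and Cabanal-Duvillard (2012), by Jung (2018) for Hermitian matrices, and by Bose and Sen (2022) for elements with different laws. As far as we know, all such theorems normalize the matrix so that a typical row has bounded size in some sense, and their error terms depend on that bound.

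For sums of independent variables, Kolmogorov (1956) showed that no such bound is needed. A sum of individually negligible terms is close to an infinitely divisible law, uniformly over all such sums. For identically distributed terms even negligibility can be dropped. Our Theorems 1.1 and 2.1 are counterparts of these two statements for random spectra. Theorem 2.2 specializes to finite variances, with no bound on their row or column sums, and contains Wachter's limit theorem.

Uniformity reaches down to singular values which are arbitrarily small compared with the elements, and so it includes statements about rank. Ranks in particular sparse ensembles were found by Bordenave, Lelarge and Salez (2011) and Coja-Oghlan, Ergür, Gao, Hetterich and Rolvien (2023). Assertion 1.1.3 below applies to any complex matrix of independent elements, each of which is nonzero with small probability.

The obstacle throughout is that the elements may range over arbitrarily many orders of magnitude. Truncation is then unavailable, and the usual recursion for the resolvent has no uniform rate of convergence. We rescale rows and columns, at a controlled cost, until each has bounded size after truncation. The large elements which remain are handled through random matchings.

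Several ingredients are borrowed. Recursions of the form (0.1) below are familiar from the work on sparse and heavy-tailed matrices cited above. The link with matchings is due to Heilmann and Lieb (1972) and Godsil (1981), and the exchange of two matchings along a path follows van den Berg (1999). Lindeberg replacement is used as in Chatterjee (2006), and concentration as in Guntuboyina and Leeb (2009). Our rescaling is related in spirit to doubly stochastic scaling, as in Rudelson and Zeitouni (2016), and to the pinning of variables in Coja-Oghlan et al. (2023).

Throughout, $X$ is a $p\times m$ matrix of independent real or complex random variables and $n=p+m$. Any normalizing constant is absorbed into $X$. The *random spectrum* $R$ is the empirical measure of the $n$ eigenvalues of
$$H=\begin{pmatrix}0&X\\X^*&0\end{pmatrix}.$$
For a symmetric probability measure $F$ put
$$\bar F(t)=F\{|x|>t\},\qquad \hat F(\eta)=\int\frac{\eta^2}{\eta^2+x^2}\,dF(x).$$
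Thus $n\bar R(t)/2$ counts the singular values exceeding $t$, and $n\bar R(0)/2$ is the rank. We call $F$ and $G$ *$\gamma$-close above $t_0$* if
$$\bar F((1+\gamma)t)\le \bar G(t)+\gamma\quad\text{and}\quad \bar G((1+\gamma)t)\le \bar F(t)+\gamma\qquad\text{for all }t>t_0 .$$
If $F_k$ and $G_k$ are $\gamma_k$-close above $\gamma_k$ and $\gamma_k\to0$, then any weak limit of one sequence is a weak limit of the other.

The rows and columns form the two *sides* of a set of $n$ *vertices*. For $i,j$ on opposite sides, $\xi_{ij}=\xi_{ji}$ is the squared modulus of the element in which they cross. For $i,j$ on the same side, $\xi_{ij}=0$. The *graph of $X$* has an edge of weight $\xi_{ij}$ wherever $\xi_{ij}>0$, and $B_\rho(i)$ is the subgraph induced on the vertices within distance $\rho$ of $i$.

Put $\varphi_{ij}(t)=1-Ee^{-t\xi_{ij}}$. Given a vector $a$ of positive vertex weights, the *accompanying equations* ask for the laws of variables $U_i$ in $[0,1/a_i]$ such that
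$$Ee^{-t/U_i}=\exp\Big(-ta_i-\sum_jE\varphi_{ij}(tU_j)\Big),\qquad t>0. \tag{0.1}$$
Equivalently, $1/U_i$ has the law of $a_i+\sum_j\sum_{l\le N_{ij}}\xi_{ijl}U_{jl}$. Here the $N_{ij}$ are Poisson with mean one, $\xi_{ijl}$ and $U_{jl}$ are copies of $\xi_{ij}$ and $U_j$, and all are independent. We write $h_i(a)=EU_i$, and $\mathbf 1$ for the vector of ones.

Finally, $X$ is *$\varepsilon$-negligible* if every element satisfies
$$E\min(1,|X_{ij}|^2)\le\varepsilon,\qquad \big|EX_{ij}1_{\{|X_{ij}|\le1\}}\big|^2\le\varepsilon\big(E\min(1,|X_{ij}|^2)+1/n\big). \tag{0.2}$$
The second condition is automatic for symmetric laws. Neither condition restricts sums along a row.

**1. Accompanying spectra.** The *term rank* of a matrix is the largest number of nonzero elements no two of which share a row or column. We collect the general results in one theorem.

THEOREM 1.1. *For every $\gamma>0$ there is $\varepsilon>0$, depending on $\gamma$ alone, such that 1.1.2 and 1.1.3 hold for all $p$ and $m$. Assertions 1.1.1 and 1.1.4 do not involve $\gamma$.*

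(1.1.1) *For every $X$ and $a$, equations (0.1) have exactly one solution. There is a symmetric probability measure $G$, the "accompanying spectrum" of $X$, with $\hat G(\eta)=(\eta/n)\sum_ih_i(\eta\mathbf 1)$ for all $\eta>0$.*

(1.1.2) *If $X$ is $\varepsilon$-negligible, then $R$ and $G$ are $\gamma$-close above $\gamma$ with probability at least $1-e^{-\varepsilon n}/\varepsilon$.*

(1.1.3) *If $\mathbb P\{X_{ij}\ne0\}\le\varepsilon$ for all $i,j$, then with probability at least $1-e^{-\varepsilon n}/\varepsilon$ the measures $R$ and $G$ are $\gamma$-close above $0$, and the rank of $X$ is within $\gamma n$ of its term rank.*

(1.1.4) *Let $X_k$ be $\varepsilon_k$-negligible, with $\varepsilon_k\to0$ and $n_k/\log k\to\infty$, and let $G_k$ be its accompanying spectrum. Let $R_k$ be the random spectrum of $X_k+C_k$, where $C_k$ is nonrandom of rank $o(n_k)$. Then $R_k$ converges almost surely to a probability measure if and only if it converges in distribution, and if and only if $G_k$ converges weakly to a probability measure. The limits agree.*

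PROOF. We rely on the results numbered 1.2 to 1.7, which are proved afterwards without use of the theorem. Assertion 1.1.1 is part of Proposition 1.5.

Let $g_i(a)$ be the $i$th diagonal element of $(\operatorname{diag}(a)+\sqrt{-1}\,H)^{-1}$. For a row $i$ this is a diagonal element of $(A+XB^{-1}X^*)^{-1}$, where $A$ and $B$ are the diagonal matrices of row and column weights. The formula for columns is symmetric. Hence $g_i>0$ and $\hat R(\eta)=(\eta/n)\sum g_i(\eta\mathbf 1)$.

We call $Y_{ij}=X_{ij}/(a_ia_j)^{1/2}$ the matrix *$X$ rescaled by $a$*. Displaying the matrix as a second argument, we have
$$g_i(\mathbf 1;Y)=a_ig_i(a;X),\qquad h_i(\mathbf 1;Y)=a_ih_i(a;X). \tag{1.1.5}$$
Put $D(X)=(1/n)\sum_i|Eg_i(\mathbf 1)-h_i(\mathbf 1)|$, so that $|E\hat R(\eta)-\hat G(\eta)|\le D(X/\eta)$. Our main task is to show that
$$\sup\{D(X):X\text{ is }\varepsilon\text{-negligible}\}\to0\qquad\text{as }\varepsilon\to0, \tag{1.1.6}$$
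the supremum extending over all dimensions.

We first record how centering behaves under a change of scale. Let $X$ be $\varepsilon$-negligible, $s>0$, $0<\tau\le1$ and $y=sX_{ij}$. Then
$$\big|Ey1_{\{|y|\le\tau\}}\big|^2\le4\varepsilon\tau^{-2}\max(1,s^4)\big(E\min(1,|y|^2)+1/n\big). \tag{1.1.7}$$
To see this, put $s'=\max(1,s)$. The events $\{|y|\le\tau\}$ and $\{|X_{ij}|\le1\}$ differ only where $|X_{ij}|>\tau/s'$ and $|y|\le s'\min(1,|y|)$. That set has probability at most $\varepsilon s'^2/\tau^2$. Apply the Cauchy–Schwarz inequality there. For the remaining term use (0.2) and $s^2\min(1,|X_{ij}|^2)\le s'^2\min(1,|y|^2)$.

Now fix $0<\delta<1$. By Lemma 1.2 and Proposition 1.5 there are weights $a_i\ge1$ with $(a_i-1)h_i(a)=\delta$ for every $i$. If $Y$ is $X$ rescaled by these weights, then (1.2.2) and (1.1.5) give
$$D(X)\le2\delta+D(Y).$$

The rows and columns of $Y$ have bounded size in a truncated sense. Let $\varphi_{ij}$ and $U_i$ now refer to $Y$ with unit weights, so that $U_i\le1$ and $EU_i\ge\delta$. Put $\Phi_i=\sum_j\varphi_{ij}(1)$. By concavity, $\varphi_{ij}(tU_j)\ge U_j\min(t,1)\varphi_{ij}(1)$. Integrating (0.1) over $t$ gives
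$$\delta\le EU_i\le\int_0^\infty\exp\big(-t-\delta\Phi_i\min(t,1)\big)\,dt\le\frac2{\delta\Phi_i}.$$
Therefore, without any use of negligibility,
$$\Phi_i\le2/\delta^2\qquad\text{for every vertex } i. \tag{1.1.8}$$
Since $\min(1,x)\le2(1-e^{-x})$, the numbers $e_{ij}=E\min(1,|Y_{ij}|^2)$ have row and column sums at most $\Lambda=4/\delta^2$. Also $e_{ij}\le\varepsilon$, because $a_i\ge1$.

Fix $0<\tau<1$, suppose $\varepsilon\le\tau^2/2$, and let $Y'$ be the thinned matrix of Lemma 1.6. By (1.1.7), the quantity $b$ in that lemma is at most $4\varepsilon\tau^{-2}(\Lambda+1)n$, and the lemma gives
$$D(X)\le2\delta+12\tau\Lambda+4b/n+2(b/n)^{1/2}+D(Y').$$
The probabilities $\mathbb P\{Y'_{ij}\ne0\}\le e_{ij}/\tau^2$ are at most $\varepsilon/\tau^2$, and their row and column sums are at most $\Lambda/\tau^2$. By Proposition 1.5, $D(Y')\to0$ uniformly as $\varepsilon\to0$ with $\delta$ and $\tau$ fixed. Choosing $\delta$, then $\tau$, then $\varepsilon$ proves (1.1.6).

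By (1.1.7), $X/\eta$ is $4\varepsilon\max(1,\eta^{-4})$-negligible. So (1.1.6) and Lemma 1.7 yield 1.1.2.

Under the hypothesis of 1.1.3, the Cauchy–Schwarz inequality shows that $X/\eta$ is $\varepsilon$-negligible for every $\eta>0$. Lemma 1.7 then applies with $t_0=0$, and letting $t\downarrow0$ gives $|\bar R(0)-\bar G(0)|\le\gamma$. Now multiply the elements of $X$ by independent uniform complex phases. This changes neither $G$ nor the term rank. The new matrix almost surely has rank equal to its term rank, because a nonzero polynomial in the phases vanishes with probability zero. Comparing both ranks with $n\bar G(0)/2$, and decreasing $\varepsilon$, completes 1.1.3.

In 1.1.4, adding $C_k$ changes the tail function by at most $2\operatorname{rank}(C_k)/n_k$. By 1.1.2 and the Borel–Cantelli lemma, for each $\gamma$ the measures $R_k$ and $G_k$ are almost surely $\gamma$-close above $\gamma$ for large $k$. The same holds for $ER_k$ and $G_k$. Since $ER_k$ converges weakly whenever $R_k$ converges in distribution, the equivalences follow. □

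Call a family of positive continuous functions $f_i(a)$, one for each vertex, *balanced* if it has three properties:

(i) $f_i$ is nonincreasing in the weights on the side of $i$ and nondecreasing in those on the other side;

(ii) $\sum_{\text{rows}}a_if_i(a)-\sum_{\text{columns}}a_jf_j(a)=p-m$;

(iii) $a_if_i(a)\le1$, and $a_if_i(a)\to1$ as $a_i\to\infty$, uniformly when the other weights are at least one.

The family $g$ is balanced. Property (i) is the monotonicity of matrix inversion. After rescaling, (ii) is the identity $\operatorname{tr}(I+XX^*)^{-1}-\operatorname{tr}(I+X^*X)^{-1}=p-m$. Property (iii) follows from $1/a_i\ge g_i\ge1/(a_i+\sum_j\xi_{ij}/a_j)$. The family $Eg$ is balanced as well.

LEMMA 1.2. *If $f$ is balanced and $r_i\ge0$, then*
$$\sum_ia_i|f_i(a)-f_i(a+r)|\le\sum_ir_if_i(a+r). \tag{1.2.1}$$
*For $0<\delta<1$ there are weights $a_i\ge1$ with $(a_i-1)f_i(a)=\delta$ for all $i$. For such weights and any other balanced family $f'$,*
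$$\sum_i|f_i(\mathbf 1)-f'_i(\mathbf 1)|\le2\delta n+\sum_ia_i|f_i(a)-f'_i(a)|. \tag{1.2.2}$$

PROOF. Let $a'$ equal $a+r$ on the rows and $a$ on the columns. In passing from $a$ to $a'$, the row functions decrease and the column functions increase. Subtracting the two instances of (ii) therefore gives
$$\sum_ia_i|f_i(a)-f_i(a')|=\sum_{\text{rows}}r_if_i(a')\le\sum_{\text{rows}}r_if_i(a+r).$$
In the same way, $\sum_ia'_i|f_i(a')-f_i(a+r)|=\sum_{\text{columns}}r_jf_j(a+r)$. Adding proves (1.2.1).

On a large cube $[1,L]^n$, the function $(a_i-1)f_i(a)-\delta$ is negative on the face $a_i=1$ and, by (iii), positive on the face $a_i=L$. The Poincaré–Miranda theorem provides a common zero.

Finally, apply (1.2.1) to $f$ and to $f'$ between $\mathbf 1$ and $a$. The left side of (1.2.2) is at most
$$\delta n+\sum_i|f_i(a)-f_i'(a)|+\sum_i(a_i-1)f'_i(a).$$
The last sum is at most $\delta n+\sum_i(a_i-1)|f_i(a)-f_i'(a)|$. □

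We turn to matchings. Give a matching $M$ of a weighted graph $\Gamma$ the weight $\prod_{ij\in M}\xi_{ij}\prod_{i\text{ unmatched}}a_i$. Let $Z(\Gamma)$ be the total weight, and call the normalized weights the *matching measure*. For the graph of $X$ put $q_i(a)=Z(\Gamma-i)/Z(\Gamma)$, so that $a_iq_i$ is the probability that $i$ is unmatched. Splitting according to the partner of $i$ gives
$$q_i^{\Gamma}=\Big(a_i+\sum_j\xi_{ij}\,q_j^{\Gamma-i}\Big)^{-1}.$$
This recursion yields (iii) and, by induction, (i). Property (ii) holds because every matching covers equally many rows and columns. So $q$ is balanced, and it obeys the analogue of (1.1.5).

LEMMA 1.3. *Given $0<\delta<1$ and $d$, there is $\ell$ such that every nonrandom matrix satisfies*
$$\sum_i|g_i(\mathbf 1)-q_i(\mathbf 1)|\le4\delta n+2\,\#\{i:\deg i>d\}+\#\{i:B_\ell(i)\text{ is not a tree}\}.$$

PROOF. Sending the weight of a vertex to infinity deletes that vertex, for both $g$ and $q$. By (1.2.1), deleting a set of vertices changes either vector by at most the cardinality of the set, in the sum norm. We may therefore assume that all degrees are at most $d$.

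Choose $a$ with $(a_i-1)q_i(a)=\delta$, and let $Y$ be $X$ rescaled by $a$. With weights $a$, the probability that the edge $ij$ belongs to the matching is $\xi_{ij}q_i^\Gamma q_j^{\Gamma-i}$. By (i), $q_j^{\Gamma-i}\ge q_j^\Gamma$. Hence
$$|Y_{ij}|^2\,(a_iq_i)(a_jq_j)\le1,$$
and so $|Y_{ij}|\le1/\delta$.

Now $g_i(\mathbf 1;Y)$ is the $i$th diagonal element of $(I+H_Y^2)^{-1}$. Consider the tree of self-avoiding paths from $i$, and let $H'$ be its adjacency matrix with the entries $|Y_{jk}|$. The recursion for $q$ is the Schur complement recursion for $(I+\sqrt{-1}\,H')^{-1}$. So $q_i(\mathbf 1;Y)$ is the diagonal element of $(I+H'^2)^{-1}$ at the root.

Both $H_Y$ and $H'$ have norm at most $d/\delta$. Take a polynomial within $\delta$ of $1/(1+x^2)$ on $[-d/\delta,d/\delta]$, and let $\ell$ be its degree. If $B_\ell(i)$ is a tree, the polynomial has the same diagonal element in the two matrices. Indeed the two balls are isomorphic, and a closed walk on a tree crosses each edge equally often in both directions. For such $i$ we get $|g_i(\mathbf 1;Y)-q_i(\mathbf 1;Y)|\le2\delta$. For other $i$ the difference is at most one. Apply (1.2.2). □

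LEMMA 1.4. *Given $\gamma>0$ and $\Delta$, there is $\varepsilon>0$ with the following property. Suppose $\lambda_{ij}=\mathbb P\{\xi_{ij}>0\}\le\varepsilon$ for all $i,j$, and $\sum_j\lambda_{ij}\le\Delta$ for every vertex $i$. Then every solution of (0.1) with unit weights satisfies $\sum_i|Eq_i(\mathbf 1)-EU_i|\le\gamma n$.*

PROOF. Let $T_o$ be the following random labelled tree. Its root has label $o$. A vertex labelled $i$ has a Poisson number, with mean $\lambda_{ij}$, of children labelled $j$. The corresponding edge weights are independent copies of $\xi_{ij}$ conditioned to be positive.

The labelled weighted ball $B_\rho(o)$ in the graph of $X$ can be coupled with the first $\rho$ generations of $T_o$ so that
$$\mathbb P\{\text{they differ}\}\le C(\Delta,\rho)\,\varepsilon. \tag{1.4.1}$$
This is the usual breadth-first coupling. Replacing Bernoulli by Poisson variables costs $\sum_j\lambda_{ij}^2\le\Delta\varepsilon$ for each explored vertex. An edge to a label already discovered appears with probability at most $\varepsilon$ for each pair of vertices. The number of vertices involved has a second moment bounded in terms of $\Delta$ and $\rho$.

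For a finite labelled tree $S$ with a designated set of boundary leaves, define a law $\pi_S$ on matchings as follows. Give each boundary vertex with label $j$ the weight $1/U_j$, using independent copies, and give all other vertices weight one. Form the matching measure and average over the boundary weights. The boundary of a ball of radius $\rho$ consists of the vertices at distance exactly $\rho$ from its center.

These laws form a martingale as $T_o$ is explored. Suppose we reveal the children of a boundary vertex labelled $j$ and make them boundary vertices instead. Summing over the new edges has the effect, on the old edges, of giving that vertex the weight $1+\sum\xi U$, where the sum runs over its children. By (0.1) this has the law of $1/U_j$. In particular, for $\rho\ge1$, the expected probability under $\pi_{B_\rho(o)}$ that the root is unmatched equals $EU_o$.

Fix positive integers $k,L,J$. In $T_o$, regard each $\pi_S$ as a probability vector on the matchings of $B_k(o)$, by restriction. For $\rho\ge k$ put
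$$V_\rho=\frac1n\sum_oE\big[1_{\{|B_k(o)|\le L\}}\|\pi_{B_\rho(o)}\|_2^2\big],$$
where $|B_k(o)|$ counts vertices. The sequence $V_\rho$ is nondecreasing and lies in $[0,1]$. So some $\rho$ among $3k,5k,\dots,(2J+1)k$ has $V_{\rho+k}-V_{\rho-k}\le1/J$. Fix this $\rho$, and abbreviate $\pi_{B_\rho(o')}$ to $\pi_{o'}$.

For $o'$ in $B_k(o)$ we have $B_{\rho-k}(o)\subset B_\rho(o')\subset B_{\rho+k}(o)$. The middle ball is obtained from the first by exploring each boundary vertex for a number of generations determined by the first ball. The three laws thus form a martingale. Given $B_{\rho-k}(o)$, the mean square of the first increment is at most that of the total increment. The vectors have at most $2^L$ coordinates when $|B_k(o)|\le L$, so the Cauchy–Schwarz inequality gives
$$\frac1n\sum_oE\Big[1_{\{|B_k(o)|\le L\}}\sum_{o'\in B_k(o)}\|\pi_o-\pi_{o'}\|_1\Big]\le2L\,2^{L/2}J^{-1/2}. \tag{1.4.2}$$

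Now fix a realization of $X$. Call $o$ *good* if $B_{\rho+k}(o)$ is a tree and $|B_k(o)|\le L$. Whenever $B_\rho(o)$ is a tree, let $P_o$ be the law of an independent pair $(M,M')$, where $M$ has law $\pi_o$ and $M'$ has the matching measure of the whole graph with unit weights. The symmetric difference of $M$ and $M'$ is a disjoint union of paths and cycles. The vertex $o$ is the end of such a path exactly when it is matched in just one of $M$ and $M'$. Let $l_o$ be the length of that path, and $l_o=0$ if there is none.

On the event $0<l_o<k$, exchange $M$ and $M'$ along the path. The path avoids the boundary of $B_\rho(o)$, so for any boundary weights this involution preserves the product of the weights of the two matchings. It also reverses which of them covers $o$. Consequently
$$|\pi_o\{o\text{ unmatched}\}-q_o(\mathbf 1)|\le P_o\{l_o\ge k\}. \tag{1.4.3}$$

Long paths are rare because they are disjoint. For good $o$ and $o'\ne o$ in $B_k(o)$, let $A(o,o')$ be the event that a path of the symmetric difference ends at $o$ and visits $o'$ within $k$ steps of that end. This event depends only on edges of $B_k(o)$. Therefore
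$$kP_o\{l_o\ge k\}\le\sum_{o'}P_o(A(o,o'))\le\sum_{o'}P_{o'}(A(o,o'))+\sum_{o'}\|\pi_o-\pi_{o'}\|_1 .$$
For a fixed $o'$ and a fixed pair of matchings, $A(o,o')$ occurs for at most two vertices $o$. Summing over good $o$ gives
$$k\sum_{o\text{ good}}P_o\{l_o\ge k\}\le2n+\sum_{o\text{ good}}\ \sum_{o'\in B_k(o)}\|\pi_o-\pi_{o'}\|_1 .$$

Take expectations, and use (1.4.1) at radius $\rho+k$ together with (1.4.2) and (1.4.3). Since $E|B_k(o)|\le(1+\Delta)^k$ in $T_o$, we obtain
$$\frac1n\sum_o|Eq_o(\mathbf 1)-EU_o|\le\frac2k+\frac{(1+\Delta)^k}L+2L\,2^{L/2}J^{-1/2}+(2L+1)\,C(\Delta,(2J+2)k)\,\varepsilon .$$
Choose $k$, $L$, $J$ and $\varepsilon$ in that order. □

Let $X^{(N)}$ be the $Np\times Nm$ matrix of independent elements in which each element of block $(i,j)$ is a copy of $X_{ij}$ with probability $1/N$ and is zero otherwise. Give each of the $N$ copies of vertex $i$ the weight $a_i$.

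PROPOSITION 1.5. *Assertion 1.1.1 holds, the family $h$ is balanced, and for any copy $i'$ of $i$,*
$$h_i(a;X)=\lim_{N\to\infty}Eg_{i'}(a;X^{(N)}). \tag{1.5.1}$$
*For fixed $\Delta$, $D(X)\to0$ as $\varepsilon\to0$, uniformly over matrices satisfying the hypotheses of Lemma 1.4.*

PROOF. Order families of laws by declaring one smaller than another if it is stochastically smaller on the rows and stochastically larger on the columns. The map defined by the right side of (0.1) preserves this order and is weakly continuous. Iterating from the two extreme families produces a least and a greatest solution.

Under the hypotheses of Lemma 1.4, the expected number of vertices of degree exceeding $d$ is at most $\Delta n/d$. By (1.4.1), the expected number whose $\ell$-ball is not a tree is at most $C(\Delta,\ell)\varepsilon n$. Lemmas 1.3 and 1.4 therefore show that
$$\frac1n\sum_i|Eg_i(\mathbf 1)-EU_i|\to0$$
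uniformly as $\varepsilon\to0$, for every solution of (0.1) with unit weights.

For arbitrary $X$, the matrix $X^{(N)}$ satisfies those hypotheses with $\Delta=n$ and $\varepsilon=1/N$. A solution of (0.1) for $X$, repeated on the copies, is a solution for $X^{(N)}$. By rescaling and the symmetry among copies, every solution has the means given by the limit in (1.5.1). The least and greatest solutions are ordered and have equal means, so they coincide.

Properties (i) and (ii) pass to the limit in (1.5.1). So does continuity, since $g_i$ is locally Lipschitz in $a$ uniformly over all matrices. The compound Poisson form of (0.1) gives (iii), and also shows that $\eta h_i(\eta\mathbf 1)\to1$ as $\eta\to\infty$. The expected spectra of $X^{(N)}$ are therefore tight and have convergent transforms. Their limit is $G$. □

LEMMA 1.6. *Let $Y$ have independent elements with $\mathbb P\{|Y_{ij}|>\tau\}\le\frac12$, where $0<\tau\le1$. Define $Y'$ independently element by element. If $|Y_{ij}|>\tau$, put $Y'_{ij}=Y_{ij}$. Otherwise let $Y'_{ij}$ take each of the values $\pm\tau Y_{ij}/|Y_{ij}|$ with conditional probability $|Y_{ij}|^2/2\tau^2$, and be zero with the remaining probability. Put*
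$$e=\sum E\min(1,|Y_{ij}|^2),\qquad b=\sum\big|EY_{ij}1_{\{|Y_{ij}|\le\tau\}}\big|^2,$$
*summing over all elements. Then*
$$\sum_i|Eg_i(\mathbf 1;Y)-Eg_i(\mathbf 1;Y')|\le6\tau e+4b+2(nb)^{1/2},\qquad\sum_i|h_i(\mathbf 1;Y)-h_i(\mathbf 1;Y')|\le6\tau e .$$

PROOF. It suffices to bound the change in the expectation of $f=\sum w_ig_i(\mathbf 1)$ for constants $w_i=\pm1$. The matrix $(I+\sqrt{-1}\,H)^{-1}$ has norm at most one. Changing one element of $Y$ by $y$ perturbs $H$ by a matrix of rank at most two and norm $|y|$. The resolvent expansion thus writes $f$ as a constant, a real-linear term in $y$, a real quadratic form bounded by $2|y|^2$, and a remainder bounded by $2|y|^3$. The resolvent identity also shows that adding a matrix of Hilbert–Schmidt norm $s$ to $Y$ changes $f$ by at most $(2n)^{1/2}s$.

On the event $|Y_{ij}|\le\tau$, subtract from $Y_{ij}$ its conditional mean given that event. The matrix subtracted has mean square Hilbert–Schmidt norm at most $2b$, so $Ef$ changes by at most $2(nb)^{1/2}$.

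Now replace the resulting elements by those of $Y'$, one at a time. The contributions from $|Y_{ij}|>\tau$ agree. On the complementary event both linear terms have mean zero. The quadratic terms differ only through the subtracted mean, by at most $4b$ in total. The remainders contribute at most $4\tau e+2\tau e$. This proves the first bound.

Thinning commutes in law with the passage to $Y^{(N)}$, and that passage multiplies $n$ and $e$ by $N$ while leaving $b$ unchanged. Apply the first bound to $Y^{(N)}$, divide by $N$, and use (1.5.1). □

LEMMA 1.7. *For every $\gamma>0$ there is $\kappa>0$ with the following property. Let $X$ have independent elements, let $F$ be a symmetric probability measure, and let $t_0\ge0$. If $|E\hat R(\eta)-\hat F(\eta)|\le\kappa$ for all $\eta>\kappa t_0$, then $R$ and $F$ are $\gamma$-close above $t_0$ with probability at least $1-e^{-\kappa n}/\kappa$.*

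PROOF. By uniqueness of Stieltjes transforms and the Hahn–Banach theorem, the constants and the functions $\eta^2/(\eta^2+x^2)$ span a dense subspace of $C[0,\infty]$. Take a continuous nondecreasing function which is zero on $[0,1]$ and one on $[1+\gamma,\infty]$. Approximate it within $\gamma/8$ by such a combination, with parameters $\eta_1,\dots,\eta_l$. Replacing $x$ by $|x|/t$ replaces $\eta_k$ by $\eta_kt$ and leaves the coefficients unchanged. So if $\kappa$ is small enough, then for all $t>t_0$,
$$E\bar R((1+\gamma)t)\le\bar F(t)+\gamma/2,\qquad\bar F((1+\gamma)t)\le E\bar R(t)+\gamma/2 .$$

Changing one row of $X$ changes $\bar R(t)$ by at most $2/n$. The bounded differences inequality gives
$$\mathbb P\{|\bar R(t)-E\bar R(t)|>\gamma/4\}\le2e^{-\gamma^2n/32},$$
and likewise for left limits. Apply this at $O(1/\gamma)$ quantiles of $E\bar R$ and use monotonicity. Then $\sup_t|\bar R(t)-E\bar R(t)|\le\gamma/2$, except with probability $O(1/\gamma)e^{-\gamma^2n/32}$. Decrease $\kappa$ accordingly. □

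**2. Homogeneous rows and finite variances.** When the elements of each row share a law, both conditions in (0.2) can be discarded. The rescaling makes the elements negligible, and centering costs only a matrix of rank one. The variance of row $i$ is replaced by the function
$$\psi_i(t)=\tfrac12\big(1-E\exp(-t|X_{i1}-X_{i2}|^2)\big),$$
which is defined for every law and does not depend on location.

THEOREM 2.1. *For every $\gamma>0$ there are $m_0\ge2$ and $\kappa>0$ with the following property. Let $p$ be arbitrary and $m\ge m_0$. Let $X$ be any $p\times m$ matrix of independent elements which are identically distributed within each row. For each $\eta>0$ the equations*
$$Ee^{-t/U_i}=\exp\big(-t\eta-mE\psi_i(tV)\big),\qquad i=1,\dots,p, \tag{2.1.1}$$
$$Ee^{-t/V}=\exp\Big(-t\eta-\sum_{i=1}^pE\psi_i(tU_i)\Big),\qquad t>0, \tag{2.1.2}$$
*determine unique laws on $[0,1/\eta]$, and*
$$\hat F(\eta)=(p-m+2m\eta EV)/n$$
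*defines a symmetric probability measure $F$. With probability at least $1-e^{-\kappa n}/\kappa$, the measures $R$ and $F$ are $\gamma$-close above $0$.*

PROOF. Let $X^s$ have independent elements, equal with probability $\frac12$ to the difference of two independent copies of $X_{ij}$, and zero otherwise. Its functions $\varphi_{ij}$ are the $\psi_i$. When the column weights are equal, uniqueness in 1.1.1 gives all columns the same law in (0.1). So (2.1.1) and (2.1.2) are the accompanying equations of $X^s$. By property (ii), $F$ is its accompanying spectrum.

The hypotheses are unchanged when $X$ is multiplied by a constant. By Lemma 1.7 with $t_0=0$, it is enough to prove that
$$\frac1n\sum_i|Eg_i(\mathbf 1;X)-h_i(\mathbf 1;X^s)|\to0 \tag{2.1.3}$$
uniformly as $m\to\infty$.

Fix $0<\delta<1$ and choose weights with $(a_i-1)h_i(a;X^s)=\delta$. We can take all column weights equal, by running the Poincaré–Miranda argument of Lemma 1.2 in $p+1$ variables. Let $Y$ be $X$ rescaled by $a$. Its elements are still identically distributed within rows, and $Y^s$ is $X^s$ rescaled by $a$. By (1.2.2), the left side of (2.1.3) exceeds the corresponding quantity for $Y$ by at most $2\delta$. By (1.1.8), applied to $X^s$,
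$$1-E\exp(-|Y_{i1}-Y_{i2}|^2)\le4/(\delta^2m).$$

Let $c_i$ maximize $E\exp(-|Y_{i1}-c|^2)$ over $c$, and put $W_{ij}=Y_{ij}-c_i$. The maximum is at least $E\exp(-|Y_{i1}-Y_{i2}|^2)$. Hence
$$E\min(1,|W_{ij}|^2)\le\varepsilon,\qquad\text{where }\varepsilon=8/(\delta^2m).$$
At the maximum, $EW_{ij}\exp(-|W_{ij}|^2)=0$. Since $|w|\,|1_{\{|w|\le1\}}-e^{-|w|^2}|\le\min(1,|w|^2)$, we get
$$\big|EW_{ij}1_{\{|W_{ij}|\le1\}}\big|\le E\min(1,|W_{ij}|^2).$$
Let $W^\pm$ be $W$ with independent random signs attached to its elements. The three matrices $W$, $W^\pm$ and $Y^s$ are $\varepsilon$-negligible, and the first two have the same accompanying equations.

Let $f=\sum w_ig_i(\mathbf 1)$ with $w_i=\pm1$. A change of rank one in the matrix changes the resolvent by a matrix of rank at most two and norm at most two. It therefore changes $f$ by at most $4$. This applies to the passage from $Y$ to $W$.

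It remains to compare $W^\pm$ with $Y^s$. As a function of a single element, $f$ has oscillation at most $4$. By the resolvent expansion, its real derivatives of orders one to four are bounded by an absolute constant. Put
$$k(y,y')=f(y-y')-f(y)-f(-y')+f(0).$$
Replacing $W^\pm_{ij}$ by $Y^s_{ij}$ changes the conditional expectation of $f$ by $\frac12Ek(W_{ij},W'_{ij})$, where $W'_{ij}$ is an independent copy of $W_{ij}$.

Suppose a function $u$ vanishes at zero and is bounded by $A$ together with its first two derivatives. Taylor expansion on $\{|W_{ij}|\le1\}$ gives $|Eu(W_{ij})|\le2A\varepsilon$. Apply this first in $y$, to $k$ and to its first two derivatives in $y'$, all of which vanish at $y=0$. Then apply it in $y'$. The result is $|Ek|\le C\varepsilon^2$ with $C$ absolute.

Summing over the $pm$ elements and collecting terms, we bound the left side of (2.1.3) by
$$2\delta+4/n+Cm\varepsilon^2+D(W)+D(W^\pm)+D(Y^s).$$
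By (1.1.6), every term but the first tends to zero uniformly as $m\to\infty$. Since $\delta$ is arbitrary, (2.1.3) follows. □

As in 1.1.4, along any sequence of such matrices with $m_k\to\infty$ and $n_k/\log k\to\infty$, the random spectra converge almost surely exactly when the measures $F$ converge.

Wachter's elements need not share a law within a row, so to recover his theorem we return to Theorem 1.1. For symmetric $s_{ij}\ge0$, vanishing when $i$ and $j$ are on the same side, consider
$$1/v_i(a)=a_i+\sum_js_{ij}v_j(a). \tag{2.2.1}$$
There is a unique positive solution, and $(\eta/n)\sum v_i(\eta\mathbf 1)=\hat F(\eta)$ for a symmetric probability measure $F$. This is the existence and uniqueness theorem for the quadratic vector equation in Ajanki, Erdős and Krüger (2019), read on the imaginary axis after rescaling.

THEOREM 2.2. *For every $\gamma>0$ there is $\varepsilon>0$ with the following property. Let $X$ have independent elements with mean zero and variances $s_{ij}\le\varepsilon^2$, and suppose*
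$$E|X_{ij}|^21_{\{|X_{ij}|>\varepsilon\}}\le\varepsilon(s_{ij}+1/n)\qquad\text{for all }i,j.$$
*Then $R$ and the measure $F$ given by (2.2.1) are $\gamma$-close above $\gamma$ with probability at least $1-e^{-\varepsilon n}/\varepsilon$. No bound on the row or column sums of the $s_{ij}$ is required.*

PROOF. Take $\varepsilon\le\frac14$. The truncated mean of $X_{ij}$ has modulus at most $\varepsilon(s_{ij}+1/n)$, and $s_{ij}+1/n\le2(E\min(1,|X_{ij}|^2)+1/n)$. So $X$ is $\varepsilon$-negligible. Also $X/\eta$ satisfies the hypotheses with $\varepsilon\max(1,\eta^{-2})$ in place of $\varepsilon$. By (1.1.6) and Lemma 1.7, it suffices to show that $(1/n)\sum|h_i(\mathbf 1)-v_i(\mathbf 1)|\to0$ uniformly as $\varepsilon\to0$.

In the variables $\log v_i$, on the set $v_i\le1/a_i$, iteration of (2.2.1) is a contraction in the maximum norm. Its constant is $S/(1+S)$, where $S=\max_i\sum_js_{ij}/a_ia_j$. Iteration shows that $v$ is continuous and has property (i). The identity $a_iv_i=1-\sum_js_{ij}v_iv_j$ gives (ii), and (iii) is clear. Thus $v$ is balanced.

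Choose $a$ with $(a_i-1)h_i(a)=\delta$ and rescale. From now on $s_{ij}$, $\varphi_{ij}$, $h_i$ and $v_i$ refer to the rescaled matrix with unit weights. The inequality $0\le x-1+e^{-x}\le x\min(1,x)$ gives
$$0\le ts_{ij}-\varphi_{ij}(t)\le t^2\varepsilon^2s_{ij}+t\varepsilon(s_{ij}+1/n).$$
With $t=1$ and (1.1.8), this shows $S\le4/\delta^2$. Integrating (0.1) over $t$ now gives
$$\Big|h_i-\Big(1+\sum_js_{ij}h_j\Big)^{-1}\Big|\le3\varepsilon(S+1).$$
The term in parentheses lies between $1$ and $1+S$, so the contraction yields $\max_i|h_i-v_i|\le C(\delta)\varepsilon$ for small $\varepsilon$. Conclude by (1.2.2). □

To obtain Wachter's Theorem 2.1, write $\nu$ for his normalizing integer and put $X_{ij}=(Z_{ij}-c_i)/\nu^{1/2}$. His moment bound implies the hypotheses of Theorem 2.2 for every $\varepsilon$ once $\nu$ is large, and the row means form a matrix of rank at most one. Here $s_{ij}=\sigma_i^2/\nu$, so $v_j(\eta\mathbf 1)$ has a common value $w$ on the columns. Let $p/\nu\to\beta$ and $m/\nu\to\mu$, and let the distribution of the $\sigma_i$ converge to $K$. Then $w$ converges to the unique positive root of
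$$1=\eta w+\beta\int\frac{\sigma^2w}{\eta+\mu\sigma^2w}\,dK(\sigma).$$
With $z^2=-\eta^2$ and $M=-\mu w/\eta$, this is his equation
$$z^2=\frac\mu M+\beta\int\frac{dK(\sigma)}{\sigma^{-2}-M}.$$
The Borel–Cantelli lemma gives almost-sure convergence. His random spectrum differs from ours only by added mass at zero and the corresponding renormalization.

Neither condition in (0.2) can be omitted from 1.1.2. A diagonal matrix of random signs satisfies the second condition. Its spectrum sits at $\pm1$, whereas $G$ has mass at least $1/e$ at zero. A nonrandom Hadamard matrix divided by $m^{1/2}$ satisfies the first condition for large $m$. Its spectrum also sits at $\pm1$, whereas $G$ is that of a matrix of random signs divided by $m^{1/2}$ and tends to a semicircle law.

Our proof gives only a very poor dependence of $\varepsilon$ and $m_0$ on $\gamma$, and we do not know the true rates. Lemma 1.2 uses the division of the vertices into rows and columns, so the argument does not cover square symmetric matrices.

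## REFERENCES

[1] AJANKI, O., ERDŐS, L. and KRÜGER, T. (2019). Quadratic vector equations on complex upper half-plane. *Mem. Amer. Math. Soc.* **261**, no. 1261.

[2] ALT, J., ERDŐS, L. and KRÜGER, T. (2017). Local law for random Gram matrices. *Electron. J. Probab.* **22**, no. 25.

[3] BELINSCHI, S., DEMBO, A. and GUIONNET, A. (2009). Spectral measure of heavy tailed band and covariance random matrices. *Comm. Math. Phys.* **289** 1023–1055.

[4] BENAYCH-GEORGES, F. and CABANAL-DUVILLARD, T. (2012). Marchenko–Pastur theorem and Bercovici–Pata bijections for heavy-tailed or localized vectors. arXiv:1204.5154.

[5] VAN DEN BERG, J. (1999). On the absence of phase transition in the monomer-dimer model. In *Perplexing Problems in Probability* 185–195. Birkhäuser, Boston.

[6] BORDENAVE, C., CAPUTO, P. and CHAFAÏ, D. (2011). Spectrum of non-Hermitian heavy tailed random matrices. *Comm. Math. Phys.* **307** 513–560.

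[7] BORDENAVE, C., LELARGE, M. and SALEZ, J. (2011). The rank of diluted random graphs. *Ann. Probab.* **39** 1097–1121.

[8] BOSE, A. and SEN, P. (2022). $XX^T$ matrices with independent entries. arXiv:2205.10811.

[9] CHATTERJEE, S. (2006). A generalization of the Lindeberg principle. *Ann. Probab.* **34** 2061–2076.

[10] COJA-OGHLAN, A., ERGÜR, A. A., GAO, P., HETTERICH, S. and ROLVIEN, M. (2023). The rank of sparse random matrices. *Random Structures Algorithms* **62** 68–130.

[11] GIRKO, V. L. (2001). *Theory of Stochastic Canonical Equations.* Kluwer, Dordrecht.

[12] GODSIL, C. D. (1981). Matchings and walks in graphs. *J. Graph Theory* **5** 285–297.

[13] GUNTUBOYINA, A. and LEEB, H. (2009). Concentration of the spectral measure of large Wishart matrices with dependent entries. *Electron. Commun. Probab.* **14** 334–342.

[14] HACHEM, W., LOUBATON, P. and NAJIM, J. (2006). The empirical distribution of the eigenvalues of a Gram matrix with a given variance profile. *Ann. Inst. H. Poincaré Probab. Statist.* **42** 649–670.

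[15] HEILMANN, O. J. and LIEB, E. H. (1972). Theory of monomer-dimer systems. *Comm. Math. Phys.* **25** 190–232.

[16] JUNG, P. (2018). Lévy–Khintchine random matrices and the Poisson weighted infinite skeleton tree. *Trans. Amer. Math. Soc.* **370** 641–668.

[17] KOLMOGOROV, A. N. (1956). Two uniform limit theorems for sums of independent random variables. *Theory Probab. Appl.* **1** 384–394.

[18] MARČENKO, V. A. and PASTUR, L. A. (1967). Distribution of eigenvalues for some sets of random matrices. *Math. USSR-Sb.* **1** 457–483.

[19] RUDELSON, M. and ZEITOUNI, O. (2016). Singular values of Gaussian matrices and permanent estimators. *Random Structures Algorithms* **48** 183–212.

[20] SILVERSTEIN, J. W. and BAI, Z. D. (1995). On the empirical distribution of eigenvalues of a class of large dimensional random matrices. *J. Multivariate Anal.* **54** 175–192.

[21] WACHTER, K. W. (1978). The strong limits of random matrix spectra for sample matrices of independent elements. *Ann. Probab.* **6** 1–18.

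[22] YIN, Y. Q. (1986). Limiting spectral distribution for a class of random matrices. *J. Multivariate Anal.* **20** 50–68.
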